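\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand\bx{\mathbf x}
\newcommand\bz{\mathbf z}
\newcommand\bb{\mathbf b}
\newcommand\bbe{{\boldsymbol\beta}}
\newcommand\bthe{{\boldsymbol\theta}}
\newcommand\wbbe{\widehat{\boldsymbol\beta}}
\newcommand\weta{\widehat\eta}
\newcommand\walfa{\widehat\alpha}
\newcommand\real{\mathbb R}
\newcommand\esp{\mathbb E}
\newcommand\indica{\mathbb I}
\newcommand\itB{\mathcal B}
\newcommand\itK{\mathcal K}
\newcommand\itS{\mathcal S}
\newcommand\itX{\mathcal X}
\newcommand\trasp{^{\mathrm T}}
\newcommand\convpp{\stackrel{a.s.}{\longrightarrow}}
\newcommand\noi{\medskip\noindent}

\begin{document}

\title{An elementary proof of the consistency of robust profile estimators in single index models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self--contained proof of the strong consistency theorem of Agostinelli, Bianco and Boente for robust profile estimators in single index models with unimodal errors. One oscillation bound controls both the parameters and the error of the estimated link. The ordinary strong law of large numbers then replaces the mean value argument and the empirical process results used before, and the differentiability hypothesis becomes unnecessary. We also make explicit the identifiability condition on which the theorem rests, and show by an example that it cannot be left out.
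\end{abstract}

\section{Introduction}

Semiparametric regression lets the data determine the shape of a relationship without smoothing in many dimensions. The single index model does so by writing the response as
\begin{equation}
y=\eta_0(\bbe_0\trasp\bx)+\epsilon\,,\label{modelo}
\end{equation}
with an unknown link $\eta_0$ and an unknown unit vector $\bbe_0\in\real^q$ whose last coordinate is positive. To allow for asymmetric errors, such as log--Gamma ones, we let $\epsilon$ have density
\begin{equation}
g(s)=Q(\gamma_0)\exp\{\gamma_0\,t(s)\}\,,\label{densidad}
\end{equation}
where $\gamma_0>0$ is unknown and $t$ attains its maximum at a single point $e_0$.

For linear regression with such errors, Bianco \textsl{et al.} (2005) obtained robust estimators by bounding the deviance. Boente \textsl{et al.} (2006) combined bounded losses with the profile method of Severini and Wong (1992) in generalized partially linear models, and proved consistency for losses with a bounded derivative. Boente and Rodriguez (2012) added a single index component. Agostinelli, Bianco and Boente (2017), henceforth ABB, treated (\ref{modelo})--(\ref{densidad}) with an estimated nuisance parameter.\footnote{All numbering and comments refer to the arXiv version. We have not compared it with the journal version of 2020.} Their Theorem 1 states that, if the local estimator of the link converges uniformly, then so does the objective function, and the estimator of $\bbe_0$ is strongly consistent.

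ABB prove the uniform convergence in two stages. First, they replace the estimated link by its limit through the mean value theorem. This needs a bound on the derivative of the loss, which does not follow from their hypotheses. Second, they obtain a Glivenko--Cantelli property for the remaining class of functions from Theorem II.3 of Pollard (1984) and an adaptation, not written out, of Lemma 1 of Bianco and Boente (2002).

Our purpose is to show that one elementary step is enough. The error of the estimated link enters each term of the objective function only through a small real number. We add that number to the parameter as one more coordinate and take the modulus of continuity of the loss, observation by observation. This device goes back to Wald (1949) and Jennrich (1969) in parametric problems, and the point here is that it absorbs the nonparametric estimator at no extra cost. The only limit theorems needed are dominated convergence and the strong law for bounded random variables.

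Section \ref{est} recalls the estimators. Section \ref{asymp} states the theorem and compares its hypotheses with those of ABB. All proofs are collected in the Appendix.

\section{The estimators}\label{est}

The observations $\bz_i=(y_i,\bx_i)$, $1\le i\le n$, are independent copies of $\bz=(y,\bx)$, which follows (\ref{modelo})--(\ref{densidad}) with $\epsilon$ independent of $\bx\in\itX\subset\real^q$. The loss is
$$
\phi(y,a,\alpha)=\rho\left(\frac{\sqrt{t(e_0)-t(y-a)}}{\alpha}\right),\qquad \alpha>0\,,
$$
where $\rho\ge0$ is non--decreasing on $[0,\infty)$ and vanishes only at $0$, as every nonzero $\rho-$function does. Given a weight function $\tau\ge0$, a kernel $K$ and a bandwidth $h=h_n$, put $K_h(u)=K(u/h)/h$ and
\begin{align*}
\Upsilon(\bbe,a,u,\alpha)&=\esp\left[\phi(y,a,\alpha)\mid\bbe\trasp\bx=u\right],&
\Upsilon_n(\bbe,a,u,\alpha)&=\frac{\sum_{i=1}^nK_h(\bbe\trasp\bx_i-u)\,\phi(y_i,a,\alpha)}{\sum_{i=1}^nK_h(\bbe\trasp\bx_i-u)}\,,\\
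\Delta(\bbe,v,\alpha)&=\esp\left[\phi(y,v(\bbe\trasp\bx),\alpha)\,\tau(\bx)\right],&
\Delta_n(\bbe,v,\alpha)&=\frac1n\sum_{i=1}^n\phi(y_i,v(\bbe\trasp\bx_i),\alpha)\,\tau(\bx_i)\,.
\end{align*}
Let $\itS_1$ be the unit sphere of $\real^q$ and let $\eta_{\bbe,\alpha}(u)$ be the minimizer of $\Upsilon(\bbe,\cdot,u,\alpha)$. Starting from a preliminary estimator $\walfa$ of the tuning constant $\alpha_0>0$, ABB estimate the index in two steps.
\begin{description}
\item[Step 1:] For $\bbe\in\itS_1$, take $\weta_{\bbe,\alpha}(u)$ to minimize $\Upsilon_n(\bbe,\cdot,u,\alpha)$.
\item[Step 2:] Take $\wbbe$ to minimize $\Delta_n(\bbe,\weta_{\bbe,\walfa},\walfa)$ over $\bbe\in\itS_1$.
\end{description}
In Step 2 we allow any measurable choice within $1/n$ of the infimum. An even kernel cannot distinguish $\bbe$ from $-\bbe$. As usual, the statement $\wbbe\to\bbe_0$ is therefore understood after choosing the sign that makes the last coordinate of $\wbbe$ non--negative.

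\section{Asymptotic results}\label{asymp}

For a compact set $\itX_0\subset\itX$, write $\|v\|_{0,\infty}=\sup\{|v(\bbe\trasp\bx)|:\bbe\in\itS_1,\ \bx\in\itX_0\}$. The directions that reproduce the true regression function form the set
$$
\itB_0=\left\{\bbe\in\itS_1:\ \eta_{\bbe,\alpha_0}(\bbe\trasp\bx)=\eta_0(\bbe_0\trasp\bx)\ \mbox{ almost surely on }\{\tau(\bx)>0\}\right\}.
$$
Three conditions will be used.
\begin{enumerate}
\item[\textbf{C1.}] Both $\rho$ and $t$ are continuous, and both $\rho$ and $\tau$ are bounded.
\item[\textbf{C2.}] The map $(\bbe,u,\alpha)\mapsto\eta_{\bbe,\alpha}(u)$ is continuous.
\item[\textbf{C3.}] The index is identifiable, that is, $\itB_0\subset\{\bbe_0,-\bbe_0\}$.
\end{enumerate}

\noi\textbf{Remark 1.} Condition \textbf{C1} is assumption A1 of ABB. Condition \textbf{C2} is the part of their A6 that they use in proving their theorem. They take the model to be identifiable from the outset, and \textbf{C3} spells out what this has to mean; see Remark 3.

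Condition \textbf{C3} holds in the usual situation (compare Lin and Kulasekera, 2007). Suppose that, on some connected open set $O\subset\itX$, the weight $\tau$ and the density of $\bx$ are positive and $\eta_0(\bbe_0\trasp\bx)$ is continuous and not constant. Under \textbf{C2}, the identity defining $\itB_0$ then holds throughout $O$. If it held for some $\bbe\ne\pm\bbe_0$, we could vary $\bbe_0\trasp\bx$ near any point of $O$ while keeping $\bbe\trasp\bx$ fixed. Then $\eta_0$ would be locally constant, hence constant, on the interval $\bbe_0\trasp O$, a contradiction.

\medskip
We first record Fisher--consistency, which ABB take from Bianco \textsl{et al.} (2005). So that nothing is imported, we prove it with the tangent line inequality familiar from Bregman scores (Eguchi and Kano, 2001; Gneiting and Raftery, 2007).

\noi\textbf{Lemma 1.} \textsl{Assume \textbf{C1}. For all $\bbe\in\real^q$, $\alpha>0$ and measurable $v$, we have $\Delta(\bbe,v,\alpha)\ge\Delta(\bbe_0,\eta_0,\alpha)$, with equality if and only if $v(\bbe\trasp\bx)=\eta_0(\bbe_0\trasp\bx)$ almost surely on $\{\tau(\bx)>0\}$. Moreover, $\bbe_0\in\itB_0$. Hence $\itB_0$ is the set of minimizers of $\bbe\mapsto\Delta(\bbe,\eta_{\bbe,\alpha_0},\alpha_0)$ on $\itS_1$.}

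\medskip
The next result is Theorem 1 of ABB. Condition (\ref{unif}) is a hypothesis of their theorem too, where it is numbered (10).

\noi\textbf{Theorem 1.} \textsl{Assume \textbf{C1} and \textbf{C2}, and suppose that, for all compact sets $\itX_0\subset\itX$ and $\itK\subset(0,\infty)$,
\begin{equation}
\sup_{\bbe\in\itS_1,\ \alpha\in\itK}\|\weta_{\bbe,\alpha}-\eta_{\bbe,\alpha}\|_{0,\infty}\convpp0\,.\label{unif}
\end{equation}}
\begin{enumerate}
\item[a)] \textsl{For every compact set $\itK\subset(0,\infty)$,
$$\sup_{\bbe,\bb\in\itS_1,\ \alpha\in\itK}\left|\Delta_n(\bbe,\weta_{\bb,\alpha},\alpha)-\Delta(\bbe,\eta_{\bb,\alpha},\alpha)\right|\convpp0\,.$$}
\item[b)] \textsl{If $\walfa\convpp\alpha_0$, then with probability one every limit point of $\wbbe$ lies in $\itB_0$. In particular, under \textbf{C3}, $\wbbe\convpp\bbe_0$.}
\end{enumerate}

\noi\textbf{Remark 2.} ABB also assume that $\rho$ and $t$ are differentiable (their A8). Without that assumption, the theorem covers, for instance, the truncated deviance $\rho(s)=\min(s^2,1)$ and symmetric or asymmetric Laplace errors.

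\noi\textbf{Remark 3.} By Lemma 1, \textbf{C3} says that the \textsl{profile} criterion $\Delta(\bbe,\eta_{\bbe,\alpha_0},\alpha_0)$ has a unique minimizer up to sign. This is the form of the condition in Theorem 3.2 of Boente \textsl{et al.} (2006). ABB appeal instead to the uniqueness of the minimizer of $\Delta(\bbe,\eta_0,\alpha_0)$, where the link is held at its true value. Their argument takes $\eta_0$ as the limit of $\weta_{\wbbe,\walfa}$, which is not known until $\wbbe$ has been shown to be consistent.

\medskip
The following example shows that part b) is false with that form of uniqueness alone, so the change is a necessary correction. The example plays no role in the proof of Theorem 1.

\noi\textbf{Proposition 1.} \textsl{Let $q=2$, $\bbe_0=(0,1)\trasp$, $\bx\sim N(2\bbe_0,\mathbf I)$ and $\epsilon\sim N(0,1)$, with $t(s)=-s^2$. Let $\eta_0(u)=r(u-2)$, where $r$ is odd, continuous and non--decreasing, vanishes exactly on $[-1,1]$ and satisfies $|r|\le1/2$. Take $\rho(s)=1-\exp(-s^2)$, $\tau(\bx)=\indica_{[1,3]}(\bbe_0\trasp\bx)$, $\walfa=\alpha_0=1$ and the standard Gaussian kernel. Then \textbf{C1} and \textbf{C2} hold and $\bbe_0$ is the only minimizer of $\Delta(\cdot,\eta_0,\alpha_0)$ on $\real^2$. Nevertheless, there are bandwidths with $h_n\to0$ and $nh_n/\log n\to\infty$ for which (\ref{unif}) holds and $\bbe_0\trasp\wbbe\convpp0$.}

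\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Appendix}

\subsection{Proof of Lemma 1.}

Put $\lambda_\alpha(m)=\esp\,\phi(\epsilon,m,\alpha)$. Since $\epsilon$ and $\bx$ are independent,
$$
\Upsilon(\bbe_0,a,u,\alpha)=\lambda_\alpha(a-\eta_0(u))\,,\qquad
\Delta(\bbe,v,\alpha)=\esp\left[\lambda_\alpha\left(v(\bbe\trasp\bx)-\eta_0(\bbe_0\trasp\bx)\right)\tau(\bx)\right].
$$
So all the claims follow once we show that $\lambda_\alpha(m)>\lambda_\alpha(0)$ for $m\ne0$.

Let $g_m=g(\cdot-m)$. By (\ref{densidad}), $\phi(s,m,\alpha)=H(g_m(s))$, where $H(p)=\rho\big(\alpha^{-1}\sqrt{\log(g(e_0)/p)/\gamma_0}\,\big)$ is bounded, continuous and non--increasing on $(0,g(e_0)]$ and vanishes only at $g(e_0)$. Thus $G(p)=\int_0^pH$ is concave and strictly increasing, and
$$
H(g_m)\,(g-g_m)\ \ge\ G(g)-G(g_m)\,.
$$
Both sides are continuous and integrable. At $s=e_0+m$ the left side is zero and the right side is negative, so the inequality between the integrals is strict. By translation invariance, these integrals are $\lambda_\alpha(m)-\lambda_\alpha(0)$ and $0$. \hfill$\square$

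\subsection{Proof of Theorem 1.}

a) Let $\bthe=(\bbe,\bb,\alpha)$ range over the compact set $\Theta=\itS_1\times\itS_1\times\itK$, and put
$$
f(\bz,\bthe,s)=\phi\left(y,\eta_{\bb,\alpha}(\bbe\trasp\bx)+s,\alpha\right)\tau(\bx)\,.
$$
By \textbf{C1} and \textbf{C2}, $f$ takes values in some interval $[0,M]$ and is continuous in $(\bthe,s)$. Choose finite $1/k-$nets $\Theta_k$ of $\Theta$ and compact sets $\itX_k\subset\itX$ with $\mathbb P(\bx\notin\itX_k)\to0$, and define
$$
w_k(\bz)=\sup_{\|\bthe-\bthe'\|\le1/k,\ |s|\le1/k}\left|f(\bz,\bthe,s)-f(\bz,\bthe',0)\right|+M\,\indica_{\{\bx\notin\itX_k\}}\,.
$$
The supremum is measurable, as it can be taken over a countable dense set. It tends to $0$ for each $\bz$, by uniform continuity on $\Theta\times[-1,1]$. Hence $\esp\,w_k(\bz)\to0$ by dominated convergence.

Fix $k$. The $i-$th term of $\Delta_n(\bbe,\weta_{\bb,\alpha},\alpha)$ is $f(\bz_i,\bthe,s_i)$, with $s_i=(\weta_{\bb,\alpha}-\eta_{\bb,\alpha})(\bbe\trasp\bx_i)$. By (\ref{unif}), almost surely for all large $n$, we have $|s_i|\le1/k$ for every $\bthe$ and every $i$ with $\bx_i\in\itX_k$. So, if $\bthe'\in\Theta_k$ is nearest to $\bthe$, each term is within $w_k(\bz_i)$ of $f(\bz_i,\bthe',0)$. Likewise, $\Delta(\bbe,\eta_{\bb,\alpha},\alpha)=\esp f(\bz,\bthe,0)$ is within $\esp\,w_k(\bz)$ of $\esp f(\bz,\bthe',0)$. The supremum in a) is therefore at most
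\begin{equation}
\frac1n\sum_{i=1}^nw_k(\bz_i)+\max_{\bthe'\in\Theta_k}\left|\frac1n\sum_{i=1}^nf(\bz_i,\bthe',0)-\esp f(\bz,\bthe',0)\right|+\esp\,w_k(\bz)\,.\label{cota}
\end{equation}
By the strong law, applied to finitely many bounded variables, this converges almost surely to $2\,\esp\,w_k(\bz)$. Let $k\to\infty$.

\noi b) The function $D(\bbe,\alpha)=\Delta(\bbe,\eta_{\bbe,\alpha},\alpha)$ is continuous by dominated convergence. Fix a sample path on which $\walfa\to\alpha_0$ and a) holds with $\itK=[\alpha_0/2,2\alpha_0]$. By a) and Step 2,
$$
D(\wbbe,\walfa)\le D(\bbe,\walfa)+o(1)\qquad\mbox{for every }\bbe\in\itS_1\,.
$$
So every limit point of $\wbbe$ minimizes $D(\cdot,\alpha_0)$, and lies in $\itB_0$ by Lemma 1. Under \textbf{C3}, the sign convention leaves $\bbe_0$ as the only limit point in the compact set $\itS_1$. \hfill$\square$

\subsection{Proof of Proposition 1.}

Condition \textbf{C1} is clear. The regression function vanishes on the strip $\{\tau>0\}=\real\times[1,3]$. By Lemma 1, $\bbe$ minimizes $\Delta(\cdot,\eta_0,\alpha_0)$ exactly when $\bx\mapsto\bbe\trasp\bx$ maps this strip into $[1,3]$, that is, when $\bbe=\bbe_0$. For the other claims, we first keep the bandwidth fixed and then let it decrease slowly.

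Let $\xi\sim N(0,1)$ be independent of $\bz$ and let $h\ge0$. Given $\bbe\trasp\bx+h\xi=u$, the variable $\bbe_0\trasp\bx-2$ is normal with mean $\mu=\beta_2(u-2\beta_2)/(1+h^2)$ and variance $\sigma^2=1-\beta_2^2/(1+h^2)$. Hence
$$
\Upsilon^h(\bbe,a,u,\alpha):=\esp\left[\phi(y,a,\alpha)\mid\bbe\trasp\bx+h\xi=u\right]=\esp\,\lambda_\alpha\left(a-r(\mu+\sigma\xi)\right),
$$
where $\lambda_\alpha(m)=1-\alpha(\alpha^2+2)^{-1/2}\exp\{-m^2/(\alpha^2+2)\}$. This expression is jointly continuous in $(h,\bbe,a,u,\alpha)$, even with $a\in[-\infty,\infty]$.

The function $\lambda_\alpha$ is even, strictly increasing in $|m|$ and strictly convex on $[-1,1]$. So $\Upsilon^h$ is strictly decreasing for $a\le-1/2$, strictly convex for $|a|\le1/2$ and strictly increasing for $a\ge1/2$. Its minimizer $\eta^h_{\bbe,\alpha}(u)\in[-1/2,1/2]$ is therefore unique, and hence continuous in $(h,\bbe,u,\alpha)$. The case $h=0$ gives \textbf{C2}.

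Now fix $h>0$, so that $\sigma>0$. We have $\eta^h_{\bbe,\alpha}(u)=0$ exactly when $\esp\,\lambda_\alpha'(r(\mu+\sigma\xi))=0$. Since $\lambda_\alpha'\circ r$ is odd, non--decreasing and not constant, this expectation is odd and strictly increasing in $\mu$, so it vanishes only at $\mu=0$. Thus $\eta^h_{\bbe,1}(\bbe\trasp\bx)$ vanishes almost surely on the strip if and only if $\beta_2=0$. By Lemma 1, the minimizers of $\bbe\mapsto\Delta(\bbe,\eta^h_{\bbe,1},1)$ on $\itS_1$ are $(\pm1,0)\trasp$.

For this fixed $h$, $\Upsilon_n$ is a ratio of two averages of bounded functions that are continuous in $(\bbe,a,u,\alpha)$, with $a\in[-\infty,\infty]$. The argument leading to (\ref{cota}), without the variable $s$, shows that almost surely both averages converge uniformly on compact sets. The limit of the denominator is continuous and positive, and the ratio of the limits is $\Upsilon^h$ by Bayes' formula. As $\Upsilon^h$ has a unique minimizer in $[-\infty,\infty]$, compactness gives (\ref{unif}) with $\eta^h$ in place of $\eta$. The proof of Theorem 1, applied to $\eta^h$, now shows that almost surely every limit point of $\wbbe$ minimizes $\Delta(\bbe,\eta^h_{\bbe,1},1)$. Hence $\bbe_0\trasp\wbbe\convpp0$ for each fixed $h>0$.

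We may therefore choose $n_1<n_2<\cdots$, with $n_k\ge k^2$, so that with probability at least $1-2^{-k}$ the estimators computed with $h=1/k$ satisfy, for all $n\ge n_k$,
$$
|\bbe_0\trasp\wbbe|\le\frac1k\qquad\mbox{and}\qquad\sup_{\bbe\in\itS_1,\ |u|\le k,\ 1/k\le\alpha\le k}\left|\weta_{\bbe,\alpha}(u)-\eta^{1/k}_{\bbe,\alpha}(u)\right|\le\frac1k\,.
$$
Set $h_n=1/k$ for $n_k\le n<n_{k+1}$, so that $n^{-1/2}\le h_n\to0$. Since $\eta^{1/k}\to\eta$ uniformly on compact sets, the Borel--Cantelli lemma yields both (\ref{unif}) and $\bbe_0\trasp\wbbe\convpp0$. \hfill$\square$

\section*{References}
\small
\begin{description}

\item Agostinelli, C., Bianco, A. and Boente, G. (2017). Robust estimation in single index models when the errors have a unimodal density with unknown nuisance parameter. arXiv:1709.05422. Journal version: \textsl{Ann. Inst. Statist. Math.}, \textbf{72} (2020), 855-893.

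\item Bianco, A. and Boente, G. (2002). On the asymptotic behavior of one-step estimates in heteroscedastic regression models. \textsl{Statist. Probab. Lett.}, \textbf{60}, 33-47.

\item Bianco, A., Garc\'\i a Ben, M. and Yohai, V. (2005). Robust estimation for linear regression with asymmetric errors. \textsl{Canad. J. Statist.}, \textbf{33}, 511-528.

\item Boente, G., He, X. and Zhou, J. (2006). Robust estimates in generalized partially linear models. \textsl{Ann. Statist.}, \textbf{34}, 2856-2878.

\item Boente, G. and Rodriguez, D. (2012). Robust estimates in generalized partially linear single-index models. \textsl{TEST}, \textbf{21}, 386-411.

\item Eguchi, S. and Kano, Y. (2001). Robustifying maximum likelihood estimation. Technical report, Institute of Statistical Mathematics, Tokyo.

\item Gneiting, T. and Raftery, A. (2007). Strictly proper scoring rules, prediction, and estimation. \textsl{J. Amer. Statist. Assoc.}, \textbf{102}, 359-378.

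\item Jennrich, R. (1969). Asymptotic properties of non-linear least squares estimators. \textsl{Ann. Math. Statist.}, \textbf{40}, 633-643.

\item Lin, W. and Kulasekera, K. B. (2007). Identifiability of single-index models and additive-index models. \textsl{Biometrika}, \textbf{94}, 496-501.

\item Pollard, D. (1984). \textsl{Convergence of Stochastic Processes}. Springer, New York.

\item Severini, T. and Wong, W. (1992). Profile likelihood and conditionally parametric models. \textsl{Ann. Statist.}, \textbf{20}, 1768-1802.

\item Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \textsl{Ann. Math. Statist.}, \textbf{20}, 595-601.

\end{description}

\end{document}
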